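# Privacy Analysis of One-Time Affine Keys in Cloud-based MPC: What a Single Constraint Matrix Reveals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outsourced model predictive control (MPC) problem can be disguised by a secret affine change of variables and a secret permutation of the constraints. The attack of Hosseinalizadeh et al. on this mechanism needs many programs under one affine key and a rank condition on the closed-loop data. We show that a single program can suffice, even if every key is used only once. We work in exact arithmetic with minimal linear plants of order $n$ that have a nonsingular state matrix and two-sided bounds on all inputs and outputs. Under an explicit regularity condition and for horizons of at least $2n+1$, a polynomial-time algorithm recovers $(\pm A,B,C)$, up to similarity and signed relabeling of channels, from the constraint matrix alone. The condition is generic when there are at most $n$ inputs or at most $n$ outputs. Without regularity, and for horizons above a polynomial in the dimensions, the same matrix determines the poles up to roots of unity; this second result is information-theoretic. Neither result uses the cost function. We also prove that the sign, the roots of unity and the bound $2n+1$ cannot be avoided in general.

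## 1 Introduction

A predictive controller solves an optimization problem at every sampling instant, and moving this work to a remote server relieves the local hardware. The server, however, then handles data that encode the model, the objective and the state of the plant. A leaked model is especially harmful, since it helps an adversary to design attacks on the control loop.

Three families of countermeasures are in use. Differential privacy [2] perturbs the data at some cost in performance. Homomorphic encryption, applied to MPC in [3], is accurate but expensive. Transformation methods [4, 5] replace the problem by an equivalent one in secret coordinates. They are cheap and exact, but their security is unclear.

Laud and Pankova [6] attacked transformed linear programs through their geometry. In control, [7] gives a cryptanalysis of random affine maps, and [8] studies the key-independent quantities of transformed quadratic programs. The closest work is that of Hosseinalizadeh, Schlüter, Schulze Darup and Monshizadeh [1], who recover the state matrix up to similarity in two settings.

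- When dynamics and cost are sent separately, [1, Thm. 1] uses the side-knowledge that the stage cost is block diagonal.
- When the dense program is transformed and its constraints are permuted, [1, Thm. 6] uses many instances under the same affine key. It needs combinations of instances that cancel the increments of the optimizer but not those of the linear cost term. No such combination exists while the constraints are inactive, because the optimizer is then an invertible linear function of that term.

For the dense form, keys that change at every instance are left open in [1].

Hidden permutations of Toeplitz structures have also been studied elsewhere. Tixier [9] reconstructs interleaved binary convolutional codes from low-weight parity checks, and Hong and Tsakiris [10] recover a permuted vector from a known Toeplitz subspace. In our problem the subspace is unknown. So is the partition of the signals into inputs and outputs, on which the poles depend.

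*Contribution.* We analyze one-time keys for minimal plants with nonsingular $A$ and two-sided bounds, without side-knowledge about the cost.

1. For regular plants and horizon $N\ge 2n+1$, one masked constraint matrix yields the plant in polynomial time, up to similarity, signed channel relabeling and the sign of $A$ (Theorem 1). The same horizon is assumed in [1, Lemma 1] for the *unmasked* matrix.
2. For all such plants, regular or not, one masked matrix determines the poles up to roots of unity once $N$ exceeds a polynomial in the dimensions (Theorem 2). Here we claim no efficient algorithm.
3. The sign, the roots of unity and the bound $2n+1$ are unavoidable (Theorem 3).

These results also cover the separate form with an arbitrary cost (Proposition 1). In return for removing key reuse and the data condition of [1, Thm. 6], we need a lower bound on the horizon. Unlike [1, Thm. 1], we need the constraints to be present.

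Several tools are borrowed. Dense subspaces are found by submodular minimization, as in the theory of principal partitions [11] and in robust subspace recovery [12]. Orthogonal projectors were used as permutation invariants of codes in [13]. The link between matroid connectivity and state dimension is known from trellis theory [14]. One step adapts the proof of Fitting's lemma.

*Organization:* Section 2 states the problem. Sections 3 and 4 treat the separate and dense forms, and Section 5 shows what remains hidden. A case study and conclusions follow in Sections 6 and 7. Appendix A contains the proofs.

*Notation:* We write $\operatorname{col}$ for vertical stacking, $\dagger$ for the Moore–Penrose inverse and $\otimes$ for the Kronecker product. The submatrix of $X$ with rows in $S$ and columns in $S'$ is $X[S,S']$. A signed permutation matrix has exactly one nonzero entry, $\pm1$, in each row and column. Keys are printed in bold.

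## 2 Problem formulation

Plant operates the system
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. We put $q=m+p$. Given $x_0$, Plant minimizes
$$x_N^\top Px_N+\sum_{k=0}^{N-1}\operatorname{col}(x_k,u_k)^\top M\operatorname{col}(x_k,u_k) \tag{2}$$
subject to $u_{\min}\le u_k\le u_{\max}$ and $y_{\min}\le y_{k+1}\le y_{\max}$ for $0\le k<N$. Here $P\succeq0$, and $M\succeq0$ has diagonal blocks $Q$ and $R\succ0$. The bounds are finite, and each lower bound is below its upper bound. They are *symmetric* if $u_{\min}=-u_{\max}$ and $y_{\min}=-y_{\max}$.

With $z=\operatorname{col}(u_0,\dots,u_{N-1})$, the predicted outputs are $\mathcal Gz+\mathcal Ox_0$, where $\mathcal O=\operatorname{col}(CA,\dots,CA^N)$. Block $(k,l)$ of $\mathcal G$ is $CA^{k-l}B$ for $k\ge l$ and zero otherwise. The dense form is
$$\min_z\ \tfrac12z^\top Hz+x_0^\top Fz\quad\text{s.t.}\quad Gz\le W+Ox_0, \tag{3}$$
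where $G=\operatorname{col}(I,-I,\mathcal G,-\mathcal G)$, $O=\operatorname{col}(0,0,-\mathcal O,\mathcal O)$, and $W$ lists the bounds.

Plant substitutes $z=\mathbf R\zeta+\mathbf r$, permutes the constraints by $\mathbf P$, and transmits the *masked program*
$$\begin{aligned}\tilde H&=\mathbf R^\top H\mathbf R, &\tilde h&=\mathbf R^\top(F^\top x_0+H\mathbf r),\\ \tilde G&=\mathbf PG\mathbf R, &\tilde w&=\mathbf P(W+Ox_0-G\mathbf r).\end{aligned} \tag{4}$$
In [1], $\mathbf R$ is invertible. We require only full row rank, which also covers keys that add variables.

**Definition 1 (Cloud model).** Cloud returns a correct optimizer $\zeta^*$ and may perform any exact computation on the data it receives.

**Problem 1.** Determine what Cloud learns from a single program (4) under an arbitrary key $(\mathbf R,\mathbf r,\mathbf P)$.

As in the dense-form analysis of [1], we assume the following.

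**Standing Assumption 1.** Every plant considered is controllable and observable, and has a nonsingular state matrix. Cloud knows $n,m,p,N$ and the form of the problem and of the mechanism.

Let $\mu\le n$ and $\nu\le n$ be the least integers for which $[B\ \cdots\ A^{\mu-1}B]$ and $\operatorname{col}(C,\dots,CA^{\nu-1})$ have rank $n$.

## 3 Privacy analysis for MPC in separate form

The mechanism of [5] uses $\tilde x_k=\mathbf Tx_k$ and $\tilde u_k=\mathbf Fx_k+\mathbf Gu_k$, with $\mathbf T$ and $\mathbf G$ invertible, together with an invertible output map. Cloud receives
$$\tilde A=\mathbf T(A-B\mathbf G^{-1}\mathbf F)\mathbf T^{-1},\qquad\tilde B=\mathbf TB\mathbf G^{-1}.$$
A cross term in the cost blocks the attack of [1, Thm. 1]; see [1, Remark 3]. Two elementary observations show that the constraints can replace the cost in the analysis.

**Proposition 1.** *Let the cost (2) be arbitrary.*

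*(a) Under the mechanism above, let $E_x\tilde x_k+E_u\tilde u_k\le w$ collect, in any order, the transformed stage constraints that involve $\tilde u_k$. Then $\mathbf TA\mathbf T^{-1}=\tilde A-\tilde BE_u^\dagger E_x$.*

*(b) Suppose instead that Plant writes the whole trajectory $\operatorname{col}(x_1,\dots,x_N,z)$ as a secret surjective affine function of new variables, mixes the dynamic equations by a secret invertible matrix, and permutes all inequalities. By eliminating the equations, Cloud obtains a program of the form (4).*

*Proof.* Given in Appendix A.

The stronger mechanism in (b) is therefore covered by the next section.

## 4 Privacy analysis of one-time keys for MPC in dense form

### 4.1 Privacy analysis for regular plants

**Definition 2.** Let $D=\operatorname{col}(I_m,CB)$. The plant is *regular* if

1. any $s$ rows of $D$, with $0<s<q$, have rank greater than $sm/q$;
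2. the diagonal entries of $K=DD^\dagger$ are pairwise distinct;
3. $CAB\neq0$.

For $m=p=1$, this means $CB\notin\{0,1,-1\}$ and $CAB\ne0$.

**Lemma 1.** *Condition 1 holds if all minors of $CB$ are nonzero. If $\min(m,p)\le n$, all triples $(A,B,C)$ outside a proper algebraic set are regular.*

**Theorem 1.** *Let the plant be regular and $N\ge\mu+\nu+1$, which holds in particular if $N\ge2n+1$. For every key, Cloud computes from $\tilde G$ alone*
$$\hat A=\varepsilon TAT^{-1},\qquad \hat B=TB\Pi_u^\top,\qquad \hat C=\Pi_yCT^{-1}, \tag{5}$$
$$\hat{\mathbf R}=\big(\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{N-1})\otimes\Pi_u\big)\mathbf R,$$
*for some invertible $T$, signed permutation matrices $\Pi_u,\Pi_y$ and $\varepsilon\in\{1,-1\}$. The number of arithmetic operations and comparisons is polynomial in the dimensions of $\tilde G$.*

*Proof.* Both statements are proved in Appendix A.

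The algorithm reads the time order from ranks: the rows of an initial part of the horizon are exactly the densest subsets of rows. It then separates inputs from outputs by using the invertibility of $A$. The rest of (4) can now be decoded.

**Corollary 1.** *In the setting of Theorem 1, let Cloud know the whole program (4).*

*(a) If $M$ is known to be block diagonal and $N\ge2\mu+1$, Cloud obtains $\Pi_uR\Pi_u^\top$. It also obtains $(T^{-\top}QT^{-1},T^{-\top}PT^{-1})$ up to adding $(X-\hat A^\top X\hat A,\,X)$ with $X=X^\top$ and $X\hat B=0$.*

*(b) If the bounds are known to be symmetric, Cloud obtains the bound of each relabeled channel, the state $\varepsilon Tx_0$, and the optimal inputs $\varepsilon^k\Pi_uu_k^*$.*

*(c) Suppose one pair $(\mathbf R,\mathbf r)$ is used at three consecutive steps of the closed loop with (1), and the second and third states differ. Then Cloud determines $\varepsilon$, and hence $TAT^{-1}$.*

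*Proof.* Given in Appendix A.

The additive uncertainty in (a) is present even without masking [1, Thm. 2]. Part (c) gives the conclusion of [1, Thm. 6] from three instances, whether or not any constraint is active. Outputs that respond with a delay can also be handled.

**Corollary 2.** *Let all rows $c_i$ of $C$ be nonzero. Let $\bar C$ have rows $c_iA^{r_i}$, where $r_i\ge0$ is least with $c_iA^{r_i}B\ne0$. If $(A,B,\bar C)$ is regular and $N\ge3n$, Cloud computes (5), with $\bar C$ in place of $C$, in polynomial time.*

*Proof.* Given in Appendix A.

**Remark 1 (Scaled constraints).** Plant might also multiply each inequality by a secret positive number. Suppose the rows of $\operatorname{col}(I,\mathcal G)$ are pairwise linearly independent. Cloud can then pair opposite inequalities and rescale them so that their left sides sum to zero and their right sides sum to one. This gives (4) for the plant in units in which every admissible interval has length one, and our results apply to that plant.

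### 4.2 Privacy analysis for arbitrary plants

Regularity fails for decoupled plants and for plants with interchangeable channels. For long horizons, even these cannot hide their dynamics.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let*
$$N\ge c\,n^2\big(q+n\log_2(nq)\big). \tag{6}$$
*Suppose two plants $(A,B,C)$ and $(A',B',C')$ of the same dimensions satisfy Standing Assumption 1 and produce the same matrix $\tilde G$ under some keys. Then $A^L$ and $(A')^L$ are similar for some integer $L\ge1$. Cloud can compute such a matrix $A'$ from $\tilde G$ by a finite search.*

*Proof.* Given in Appendix A.

Cloud thus learns every pole up to a root of unity. In particular, it learns all pole moduli and the number of unstable poles. If the spectrum is known to be positive, Cloud restricts its search accordingly and finds $A$ up to similarity, since $A$ is then the principal $L$th root of $A^L$.

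## 5 Analysis of the remaining privacy

The ambiguities in Theorems 1 and 2 are inherent.

**Theorem 3.**

*(a) Let $M$ be block diagonal and the bounds symmetric. Let the keys of different steps be independent. At each step, let $\mathbf P$ be uniform and independent of $(\mathbf R,\mathbf r)$, and let the law of $[\mathbf R\ \ \mathbf r]$ be invariant under sign changes of rows. Then $(A,B,C)$ and $(-A,B,C)$, started from the same state, generate identically distributed sequences of masked programs along any feasible closed-loop run.*

*(b) Let $n\ge2$, $m=p=1$ and $N=2n$. There are two MPC problems with regular plants and $x_0=0$ that have the same set of possible masked programs, although no pole of one plant has the modulus of a pole of the other.*

*(c) Let $m=p=n$ and $\gamma\ne0$, and let $Z$ be the cyclic permutation matrix of order $n$. For every $N$, there are MPC problems with $A=\gamma I$ and $A'=\gamma Z$ that have the same set of possible masked programs.*

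*Proof.* Given in Appendix A.

## 6 Case study

Consider the quadruple-tank process of [1, Sec. 6], with $n=4$, $m=p=2$ and a sampling period of two seconds. Its parameters give
$$CB\approx\begin{bmatrix}0.0475&0.0019\\0.0010&0.0346\end{bmatrix},\qquad \operatorname{diag}K\approx(0.9978,\,0.9988,\,0.0023,\,0.0012),$$
together with $CAB\ne0$ and $\mu=\nu=2$. The plant is regular, so Theorem 1 and Corollary 1(a),(b) apply for $N\ge5$. This includes all three horizons $5$, $20$ and $50$ used in [1].

In [1], the data condition had to be relaxed, and a run under a fixed key gave approximate eigenvalues. Theorem 1 gives them exactly from one program, up to a common sign. Knowing that a tank process has positive poles removes that sign. This is a check of the hypotheses, not a floating-point experiment.

## 7 Conclusion

For minimal plants with nonsingular $A$ and two-sided bounds, refreshing the affine key and the permutation gives little protection. One constraint matrix reveals a regular plant efficiently when $N\ge2n+1$, up to the ambiguities in (5). Under (6), it reveals the poles of any such plant up to roots of unity. An efficient algorithm for all plants and the effect of rounding errors remain open.

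## Appendix A: Proofs

### A.1 Common notation

A *label* $e$ consists of a channel $i\in\{1,\dots,q\}$ and a time $t(e)=k\in\{0,\dots,N-1\}$. It denotes entry $i$ of $\operatorname{col}(u_k,y_{k+1})$. Labels of equal time form a *layer*. The set $\mathcal E$ of labels splits into inputs $\mathcal U$ and outputs $\mathcal Y$. Let $g_e$ be the row of $\operatorname{col}(I,\mathcal G)$ belonging to $e$.

For an output $e$ associated with row $c_i$ of $C$, put $o_e=c_iA^{t(e)}$. For an input $f$ associated with column $b_j$ of $B$, put $v_f=A^{-t(f)}b_j$. Then
$$\mathcal G_{ef}=o_ev_f\ \text{ if }t(e)\ge t(f),\qquad \mathcal G_{ef}=0\ \text{ otherwise}. \tag{A.1}$$
For $S\subseteq\mathcal E$, let $\operatorname{rk}(S)$ be the rank of $\{g_e:e\in S\}$, and let $\rho(S)=\operatorname{rank}\mathcal G[\mathcal Y\cap S,\mathcal U\setminus S]$. Eliminating the unit rows gives
$$\begin{aligned}\operatorname{rk}(S)&=|S\cap\mathcal U|+\rho(S),\\ \lambda(S)&:=\operatorname{rk}(S)+\operatorname{rk}(\mathcal E\setminus S)-Nm=\rho(S)+\rho(\mathcal E\setminus S).\end{aligned} \tag{A.2}$$

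Cloud groups the rows of $\tilde G$ into opposite pairs and keeps one from each pair. It then holds the rows $\pm g_e\mathbf R$ without their labels. Since $g\mapsto g\mathbf R$ is injective, Cloud can evaluate $\operatorname{rk}$ and $\lambda$ on any set of these rows.

### A.2 Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* (a) The constraints involving $\tilde u_k$ are the bounds on $u_k=\mathbf G^{-1}(\tilde u_k-\mathbf F\mathbf T^{-1}\tilde x_k)$. Hence $E_u$ has full column rank and $E_x=-E_u\mathbf F\mathbf T^{-1}$. Insert this into $\mathbf TA\mathbf T^{-1}=\tilde A+\tilde B\mathbf F\mathbf T^{-1}$.

(b) Cloud parametrizes the solutions of the equations affinely by $\zeta$. The secret map sends these solutions onto all trajectories of (1) from $x_0$. So $z$ is a surjective affine function of $\zeta$, and the resulting program is (4). ∎

*Proof of Lemma 1.* If all minors of $CB$ are nonzero, any $s$ rows of $D$ have rank $\min(s,m)$. This exceeds $sm/q$ for $0<s<q$.

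If $\min(m,p)\le n$, every $p\times m$ matrix occurs as $CB$, so no minor vanishes identically. Neither does $CAB$. The entries of $K$ are rational in $CB$, so it remains to separate each pair of diagonal entries at one point. The choice $CB=0$ separates inputs from outputs. If $CB$ has a single nonzero entry, equal to one, the corresponding input and output have value $1/2$. All other inputs have value $1$ and all other outputs have value $0$. ∎

### A.3 Proofs of Theorem 1 and its corollaries

*Proof of Theorem 1.*

**Step 1: times.** Put $\varphi(S)=q\operatorname{rk}(S)-m|S|$ and $\mathcal E_k=\{e:t(e)<k\}$. We claim that $\varphi\ge0$ and that its zeros are exactly $\mathcal E_0,\dots,\mathcal E_N$.

Let $S_k$ be the set of channels that $S$ contains in layer $k$. Ordered by layers, the rows $g_e$ form a block lower triangular matrix with diagonal blocks $D$. Hence
$$\varphi(S)\ge\sum_k\big(q\operatorname{rank}D[S_k,:]-m|S_k|\big).$$
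By condition 1, each term is nonnegative and vanishes only if $S_k$ is empty or full. So a zero of $\varphi$ is a union of layers.

For a union of layers, (A.2) gives $\varphi(S)=q\rho(S)$. If $S$ contains a layer $k\ge1$ but not layer $k-1$, then $\rho(S)>0$, because $CAB\ne0$. Finally, $\rho(\mathcal E_k)=0$. This proves the claim.

Consequently,
$$t(e)<t(f)\iff\min\{\varphi(S):e\in S,\ f\notin S\}=0.$$
The function $\varphi$ is submodular. A submodular function can be minimized with a number of evaluations and arithmetic operations polynomial in the size of its ground set [15]. Thus Cloud finds the time of every row.

**Step 2: channels.** Restrict the rows of layer $k$ to the common kernel of all earlier rows. On this kernel, the first $k$ blocks of $\mathbf R\zeta$ vanish and the next block is arbitrary. The range of the restriction is therefore $\Pi_k\operatorname{im}D$, where the signed permutation $\Pi_k$ describes how Cloud has listed the layer. Cloud computes the orthogonal projector $\Pi_kK\Pi_k^\top$ onto this range.

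By condition 2, sorting the diagonal entries aligns the channels of all layers. Afterwards $\Pi_k=\Sigma_k\Pi_0$, with $\Sigma_k$ a diagonal sign matrix.

The graph of nonzero entries of $K$ is connected. Otherwise $\operatorname{im}D$ would be a direct sum over two complementary sets of coordinates. The ranks of the corresponding sets of rows would add up to $m$, contradicting condition 1. Comparing off-diagonal entries with those of layer $0$ therefore determines $\Sigma_k$ up to one sign. After correcting signs, $\Pi_k=\varepsilon_k\Pi_0$, with $\varepsilon_k=\pm1$ and $\varepsilon_0=1$.

**Step 3: inputs and outputs.** By (A.2), for $0<k<N$,
$$\lambda(\mathcal E_k)=\operatorname{rank}\Big(\operatorname{col}(C,\dots,CA^{N-k-1})\,A\,[A^{k-1}B\ \cdots\ B]\Big).$$
Since $N-\mu\ge\nu$, Cloud finds $\mu$ as the least $k$ with $\lambda(\mathcal E_k)=n$.

We claim that a row of layer $\mu$ lies in the span of the later layers if and only if it is an output row. Regard rows as linear functionals of $z$, with $x_0=0$. As $N-1-\mu\ge\nu$ and $A$ is nonsingular, the later layers span the same space as the entries of $x_{\mu+1},u_{\mu+1},\dots,u_{N-1}$. This space contains the entries of $y_{\mu+1}=Cx_{\mu+1}$.

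On the other hand, for any $u_\mu$, the first $\mu$ inputs can produce $x_\mu=-A^{-1}Bu_\mu$. With zero inputs after time $\mu$, all later layers then vanish. So no entry of $u_\mu$ lies in their span. The claim follows, and it tells Cloud which channels are inputs.

**Step 4: realization.** Cloud expresses the output rows in terms of the input rows. Block $(k,l)$ of the coefficient matrix is $\varepsilon_k\varepsilon_l\Pi_yCA^{k-l}B\Pi_u^\top$ for $k\ge l$.

Cloud negates layers $2,3,\dots$ successively, as needed, until all blocks $(k+1,k)$ are equal. Since $CAB\ne0$, this gives $\varepsilon_k=\varepsilon^k$ with $\varepsilon=\varepsilon_1$. The input rows now form $\hat{\mathbf R}$, and Cloud knows
$$h_k=\Pi_yC(\varepsilon A)^kB\Pi_u^\top,\qquad0\le k<N.$$

We finish with the construction of Ho and Kalman [16]. Form $\mathcal H_0=[h_{i+j}]$ and $\mathcal H_1=[h_{i+j+1}]$ for $0\le i<N-\mu$ and $0\le j<\mu$. The matrix $\mathcal H_0$ is the product of an observability matrix and a controllability matrix, both of rank $n$. Any rank factorization $\mathcal H_0=\Omega\Psi$ agrees with this product up to a change of basis. Hence $\Omega^\dagger\mathcal H_1\Psi^\dagger$, the first block of $\Psi$ and the first block of $\Omega$ give (5). Steps 2–4 use polynomially many operations of linear algebra. ∎

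*Proof of Corollary 1.* The signals
$$\hat x_k=\varepsilon^{k+1}Tx_k,\qquad\hat u_k=\varepsilon^k\Pi_uu_k,\qquad\hat y_{k+1}=\varepsilon^k\Pi_yy_{k+1}$$
obey the system (5). Hats refer to these coordinates.

(a) Cloud knows $\hat H=(\hat{\mathbf R}^\dagger)^\top\tilde H\hat{\mathbf R}^\dagger$. Dropping hats, put $X_N=P$ and $X_k=Q+A^\top X_{k+1}A$. Then
$$\tfrac12H_{kk}=R+B^\top X_{k+1}B,\qquad\tfrac12H_{kl}=B^\top X_{k+1}A^{k-l}B\quad(k>l).$$
These equations are linear in the symmetric matrices $(Q,R,P)$. It suffices to solve them for $H=0$.

For $k\ge\mu$, the matrices $A^{k-l}B$ with $l<k$ jointly have rank $n$. Hence $X_jB=0$ for $\mu+1\le j\le N$, which gives $R=0$ and $PB=0$. Let $\Xi=X_{N-1}-X_N$. Then
$$X_{N-1-j}-X_{N-j}=(A^j)^\top\Xi A^j.$$
As $N\ge2\mu+1$, we get $\Xi A^jB=0$ for $0\le j<\mu$. Thus $\Xi=0$, that is, $Q=P-A^\top PA$. Conversely, any such triple has $X_k=P$ for all $k$, and so $H=0$.

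(b) No two rows $g_e$ agree up to sign. Within a layer, this follows from condition 2. Between layers, it holds because $D$ has no zero row. So Cloud can assign every entry of $\tilde w$ to its constraint.

For symmetric bounds, the two entries belonging to a label are $w_e-s_e$ and $w_e+s_e$. Here $w_e$ is the bound and $s_e$ is the value of the signal at $\zeta=0$. Cloud therefore obtains the bounds, $\hat{\mathbf r}$, and $\hat{\mathcal G}\hat{\mathbf r}+\hat{\mathcal O}\hat x_0$. This determines $\hat x_0$, as $\hat{\mathcal O}$ has full column rank. The optimal inputs are $\hat{\mathbf R}\zeta^*+\hat{\mathbf r}$.

(c) Since the rows are distinct, Cloud can match them across the three programs. Let $x^{(i)}$ and $u^{(i)}$ be the closed-loop states and inputs. Differences of right-hand sides give $\xi_i=\varepsilon T(x^{(i+1)}-x^{(i)})$ for $i=1,2$. The first block of $\hat{\mathbf R}(\zeta_2^*-\zeta_1^*)$ is $\eta=\Pi_u(u^{(2)}-u^{(1)})$. Now $\hat A\xi_1+\hat B\eta=\varepsilon\xi_2$ with $\xi_2\ne0$, which reveals $\varepsilon$. ∎

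*Proof of Corollary 2.* The pair $(A,\bar C)$ is observable because $A$ is nonsingular. Also $r^*=\max_ir_i\le n-1$. The row of output $i$ at time $k$ is zero if $k<r_i$. Otherwise it equals the row of the same output at time $k-r_i$ for $(A,B,\bar C)$.

The nonzero rows are thus a subset of the rows of this regular plant, and the complete layers among them are the first $N-r^*$. By Step 1, a nonzero row $e$ belongs to these layers exactly when $\min\{\varphi(S):e\in S\}=0$, the minimum being over sets of nonzero rows. Cloud keeps those rows and applies Theorem 1 with horizon $N-r^*\ge2n+1$. ∎

### A.4 Proof of Theorem 2

All constants in $O(\cdot)$ are absolute and independent of $c$, which is chosen last and sufficiently large. Intervals are sets of consecutive integers.

Extend the labels and (A.1) to all integer times. Let $\Gamma$ be the graph joining an output $e$ and an input $f$ when $\mathcal G_{ef}\ne0$. A *strand* is a component of $\Gamma$ with more than one vertex. For an interval $\mathcal I$, let $\Gamma_{\mathcal I}$ be the subgraph induced by labels with times in $\mathcal I$. The *core* of $\mathcal I$ consists of these labels, except for the outputs in its first $n$ instants and the inputs in its last $n$ instants.

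**Lemma 2.** *Let $\mathcal D$ be a strand.*

*(a) For some $1\le d\le n$, $\mathcal D$ meets each channel in one residue class of times modulo $d$ or not at all.*

*(b) Let $\mathcal W_{\mathcal D}$ and $\mathcal V_{\mathcal D}$ be the spans of the vectors $o_e$ and $v_f$ of $\mathcal D$. Then $\mathbb R^{1\times n}=\bigoplus_{\mathcal D}\mathcal W_{\mathcal D}$, and the pairing of $\mathcal W_{\mathcal D}$ with $\mathcal V_{\mathcal D}$ is nondegenerate. The labels of $\mathcal D$ in any $n$ consecutive instants span both spaces.*

*(c) If $|\mathcal I|\ge4n$, one component of $\Gamma_{\mathcal I}$ contains all core labels of $\mathcal D$ and all labels of $\mathcal D$ that are not isolated in $\Gamma_{\mathcal I}$.*

*Proof.* (a) Time shifts are automorphisms of $\Gamma$. Those preserving $\mathcal D$ form a group $d\mathbb Z$, which contains every shift that maps some vertex of $\mathcal D$ into $\mathcal D$. Let $\{e,f\}$ be an edge of $\mathcal D$. The identity is a linear combination of $A,\dots,A^n$, so $o_eA^kv_f\ne0$ for some $1\le k\le n$. Thus the shift of $e$ by $k$ lies in $\mathcal D$, and $1\le d\le n$.

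(b) If $e\in\mathcal D$ and $f\notin\mathcal D$, then $o_eA^{kd}v_f=0$ for all large $k$. Since $A^d$ is nonsingular, this implies $o_ev_f=0$.

By minimality, the vectors $o_e$ of any $n$ consecutive layers span $\mathbb R^{1\times n}$, and the vectors $v_f$ span $\mathbb R^n$. In particular, isolated vertices of $\Gamma$ carry zero vectors. The spaces of different strands annihilate each other and together span the full spaces. Both sums are therefore direct and each pairing is nondegenerate. Directness also gives the last assertion.

(c) After a shift, $\mathcal I=[-n,\ell+n)$ with $\ell\ge2n$. Let $\chi$ be the indicator of a component of $\Gamma_{\mathcal I}$. Then $\chi(e)o_ev_f=\chi(f)o_ev_f$ for labels in $\mathcal I$ with $t(e)\ge t(f)$.

Let $O_*$ stack the rows $o_e$ of the last $n$ layers, and let $V_*$ collect the columns $v_f$ of the first $n$ layers. Both have rank $n$. Writing $\chi_O,\chi_V$ for the corresponding diagonal matrices, we have $\chi_OO_*V_*=O_*V_*\chi_V$. Hence $\Pi=O_*^\dagger\chi_OO_*$ satisfies $\Pi V_*=V_*\chi_V$ and $O_*\Pi=\chi_OO_*$. Pairing core outputs with $V_*$ and core inputs with $O_*$ gives
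$$o_e\Pi=\chi(e)o_e,\qquad\Pi v_f=\chi(f)v_f\qquad\text{on the core}.$$

Let $\mathfrak A_s$ be the linear space of matrices $X$ with $o_eX\in\mathbb Ro_e$ and $Xv_f\in\mathbb Rv_f$ for all labels with $0\le t<s$. Then
$$\mathfrak A_{s+1}=\mathfrak A_s\cap A^{-1}\mathfrak A_sA,\qquad 1\le\dim\mathfrak A_s\le n\qquad(s\ge n).$$
So $\mathfrak A_{s+1}=\mathfrak A_s$ for some $n\le s<2n$, and this space is invariant under conjugation by all powers of $A$. It contains $\Pi$.

Thus the vectors of all labels of $\mathcal D$, at all times, are eigenvectors of $\Pi$. Their eigenvalues agree along edges, since $o_ev_f\ne0$ there. So $\chi$ is constant on the core labels of $\mathcal D$. Finally, every edge of $\Gamma_{\mathcal I}$ has an endpoint in the core. ∎

A *block* is a component of $\Gamma_{[0,N)}$ with more than one vertex. By (A.2), $\lambda(S)=0$ exactly when $S$ is a union of components. Hence $\lambda$ determines the blocks.

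By Lemma 2(c), each strand $\mathcal D$ contains exactly one block $\mathcal C$, and $\mathcal C$ includes all labels of $\mathcal D$ in the core of $[0,N)$. Put $n_{\mathcal C}=\dim\mathcal W_{\mathcal D}$. Let $\delta$ be the number of channels met by $\mathcal D$, divided by $d$. An interval of length $\ell$ contains $\delta(\ell+O(n))$ labels of $\mathcal D$, and $|\mathcal C|=\delta(N+O(n))$. For $S\subseteq\mathcal C$ we have $\lambda(S)=\rho(S)+\rho(\mathcal C\setminus S)$.

Order $\mathcal C$ by time, with inputs before outputs in each layer. Call $S\subseteq\mathcal C$ *balanced* if $|\mathcal C|/10\le|S|\le9|\mathcal C|/10$. A *cut* is a balanced set that minimizes $\lambda$ among balanced sets.

**Lemma 3.** *Under (6), this minimum is $n_{\mathcal C}$, and every balanced initial segment attains it. For every cut, either the cut or its complement in $\mathcal C$ is a set $S$ with $\rho(S)=0$ and*
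$$\{e\in\mathcal C:t(e)\le|S|/\delta-c_0n^2\}\subseteq S\subseteq\{e\in\mathcal C:t(e)\le|S|/\delta+c_0n^2\}, \tag{A.3}$$
*where $c_0$ is an absolute constant.*

We call the cut *early* in the first case and *late* in the second.

*Proof.* For an initial segment, (A.1) gives $\rho(S)=0$ and $\rho(\mathcal C\setminus S)\le n_{\mathcal C}$. Now let $S$ be any balanced set with $\lambda(S)\le n_{\mathcal C}$.

Let $\lambda_{\mathcal J}(S)$ be the sum $\rho(S)+\rho(\mathcal C\setminus S)$ computed using only rows and columns with times in $\mathcal J$. For disjoint intervals $\mathcal J_i$, block triangularity gives
$$\lambda(S)\ge\sum_i\lambda_{\mathcal J_i}(S). \tag{A.4}$$

An edge of $\Gamma_{[0,N)}$ is *crossing* if exactly one endpoint lies in $S$. Its span is the interval between the times of its endpoints, inclusive. By (A.4), at most $n$ crossing edges have pairwise disjoint spans. Choose a crossing span that ends first, discard all spans containing its last instant, and repeat. The chosen spans are disjoint, so this yields at most $n$ instants that meet every crossing span.

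Deleting these instants splits $[0,N)$ into at most $n+1$ intervals. Call one *long* if it has at least $6n$ instants. For a long interval $\mathcal I$, let $\mathcal I^\circ$ be $\mathcal I$ without its first and last $n$ instants. By Lemma 2(c), $S$ contains all or none of the labels of $\mathcal C$ in $\mathcal I^\circ$.

Only $O(n^2)$ instants and $O(\delta n^2)$ labels of $\mathcal C$ lie outside the sets $\mathcal I^\circ$. Since $S$ is balanced, both alternatives occur. Choose consecutive long intervals $\mathcal I_1<\mathcal I_2$ with different alternatives. After complementing $S$ in $\mathcal C$ if necessary, $S$ contains the labels in $\mathcal I_1^\circ$.

Let $\mathcal J$ be the smallest interval containing the last $n$ instants of $\mathcal I_1^\circ$ and the first $n$ instants of $\mathcal I_2^\circ$. Then $|\mathcal J|=O(n^2)$. By Lemma 2(b), the inputs of $\mathcal C$ in the former instants and its outputs in the latter give a submatrix of rank $n_{\mathcal C}$. It contributes to $\rho(\mathcal C\setminus S)$. Hence $\lambda(S)=\lambda_{\mathcal J}(S)=n_{\mathcal C}$ and $\rho(S)=0$.

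By (A.4), no crossing edge lies entirely before or entirely after $\mathcal J$. The part of $[0,N)$ before $\mathcal J$ has at least $4n$ instants, and its core contains labels of $S$ from $\mathcal I_1^\circ$. By Lemma 2(c), $S$ contains all labels of $\mathcal C$ that are core or nonisolated in this part. This includes every output of $\mathcal C$ there, because the neighbors of an output are never later than it.

So $S$ contains all labels of $\mathcal C$ with $t<\min\mathcal J-n$. Symmetrically, it contains none with $t>\max\mathcal J+n$. Counting labels gives $\min\mathcal J=|S|/\delta+O(n^2)$, and (A.3) follows. ∎

*Proof of Theorem 2.* Since the two matrices $\tilde G$ coincide, we may identify the two label sets so that $g_e\mathbf R=\epsilon_eg'_e\mathbf R'$ with $\epsilon_e=\pm1$. We thus have one set with two labelings. Both have the same functions $\operatorname{rk}$ and $\lambda$, the same blocks and the same cuts. Primes refer to the second labeling.

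Fix a block $\mathcal C$. From its size, $\delta/\delta'=1+O(n/N)$. This ratio is a quotient of positive integers that are at most $nq$. Hence (6) forces $\delta=\delta'$.

**Step 1: time runs in the same direction.** Let $S_s$ be the initial segment of size $s$ in the primed order. Let $s$ range over the balanced sizes $s_-\le s\le s_+$, and put $\mathcal M=S_{s_+}\setminus S_{s_-}$.

The sets $S_s$ are nested cuts. An early cut contains the first label of $\mathcal C$ and not the last, while a late cut does the opposite. So, in the unprimed labeling, the $S_s$ are all early or all late. Applying (A.3) to consecutive sets $S_{s-1},S_s$, or to their complements, gives on $\mathcal M$
$$t=t'+O(n^2)\qquad\text{or}\qquad t=N-t'+O(n^2), \tag{A.5}$$
respectively. In either case, $\mathcal M$ contains every label of $\mathcal C$ for which $t$ or $t'$ lies in $[N/8,7N/8]$.

Suppose the second case holds. Choose $q+1$ labels of $\mathcal C$ in one unprimed channel, with times in $[N/8,7N/8]$ and at least $N/(2q)$ apart. Two of them, $e$ and $f$, share a primed channel. Name them so that $k=t(f)-t(e)>0$. By (6) and (A.5), $k\ge n$ and $k'=t'(e)-t'(f)>0$.

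Let $\sigma$ be the partial map on $\mathcal E$ that lowers $t$ by one within a channel and is undefined at $t=0$. By the Toeplitz structure, a linear map on the row space of $\tilde G$ sends each row to the row of its image under $\sigma$, or to zero where $\sigma$ is undefined. The same holds for $\sigma'$, up to signs.

The partial injection $\psi=(\sigma')^{k'}\circ\sigma^k$ fixes $f$. Under iteration of $\psi$, each label either returns to itself or leaves the domain. A suitable power of the associated linear map fixes the rows of the first kind and annihilates those of the second kind. Their spans therefore intersect trivially.

So the returning labels have $\lambda=0$ and form a union of components. They include $f$, and hence all of $\mathcal C$. But $\mathcal C$ has an input with $t<n\le k$, where $\psi$ is undefined. This contradiction proves the first case of (A.5).

The word "early" now has the same meaning in both labelings. Indeed, by (A.3), a cut of size $s$ is early in either labeling exactly when it differs from $S_s$ in fewer than $|\mathcal C|/10$ labels.

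**Step 2: the inputs and state spaces agree.** We have $\rho(S_s)=\rho'(S_s)=0$. By (A.2), $|S_s\cap\mathcal U|=|S_s\cap\mathcal U'|$ for every balanced $s$. Hence $\mathcal U\cap\mathcal M=\mathcal U'\cap\mathcal M$.

The rows of these inputs form a basis of the span of $S_{s_+}$ modulo the span of $S_{s_-}$. Expanding an output row in this basis gives $\mathcal G_{ef}=\epsilon_e\epsilon_f\mathcal G'_{ef}$ for outputs $e$ and inputs $f$ in $\mathcal M$.

Let $\mathcal U_0$ be the inputs of $\mathcal C$ with $t\in[N/7,N/6]$, and let $\mathcal Y_0$ be its outputs with $t\in[N/4,3N/4]$. In both labelings, $\mathcal Y_0$ is later than $\mathcal U_0$. Hence
$$o_ev_f=\epsilon_e\epsilon_f\,o'_ev'_f\qquad(e\in\mathcal Y_0,\ f\in\mathcal U_0).$$
In both labelings, $\mathcal U_0$ contains all inputs of $\mathcal C$ in some $n$ consecutive instants, and $\mathcal Y_0$ does so for outputs.

Write $\mathcal W,\mathcal W'$ for the row spaces of the two strands containing $\mathcal C$. By Lemma 2(b), the maps
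$$w\mapsto(wv_f)_{f\in\mathcal U_0},\qquad w'\mapsto(\epsilon_fw'v'_f)_{f\in\mathcal U_0}$$
are injective on $\mathcal W$ and $\mathcal W'$ and have the same range. We use them to identify $\mathcal W'$ with $\mathcal W$. Then $o'_e=\pm o_e$ on $\mathcal Y_0$.

Put $a=dd'\le n^2$. Right multiplication by $A^a$ and by $(A')^a$ defines invertible maps $\alpha$ and $\beta$ on $\mathcal W$, which we write on the right.

**Step 3: a common clock.** For $e\in\mathcal Y_0$, let $\theta(e)$ be the least size of an early cut containing $e$, divided by $\delta$. This number is the same in both labelings, and $\theta(e)=t(e)+O(n^2)$ by Lemma 3. We claim that if $e^+\in\mathcal Y_0$ is the shift of $e$ by $a$ in either labeling, then
$$\theta(e^+)=\theta(e)+a. \tag{A.6}$$

The argument is the same in both labelings. Let $S$ be an early cut with $|\mathcal C|/5\le|S|\le4|\mathcal C|/5$. It contains all labels of $\mathcal C$ with $t<k_1$ and none with $t\ge k_2$, for some $k_1,k_2=|S|/\delta+O(n^2)$. Put $\mathcal J=[k_1-n,k_2+n)$.

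The matrix defining $\rho(S)$ vanishes outside $\mathcal J$. In the matrix defining $\rho(\mathcal C\setminus S)$, the columns before $\mathcal J$ are combinations of those in $[k_1-n,k_1)$, by (A.1) and Lemma 2(b). Likewise, the rows after $\mathcal J$ are combinations of those in $[k_2,k_2+n)$. Therefore $\lambda(S)=\lambda_{\mathcal J}(S)$.

Now translate $\mathcal J$ and the part of $S$ inside it by $\pm a$, and include all earlier labels of $\mathcal C$. By the Toeplitz structure, the new set has the same value of $\lambda$. It is an early cut of size $|S|\pm\delta a$. Applying this to cuts that attain $\theta(e)$ and $\theta(e^+)$ proves (A.6).

**Step 4: a finite group.** Let $\kappa=\lfloor N/(5a)\rfloor$. For $0\le k\le\kappa$, define
$$\Lambda_k=\{\pm o_e:\ e\in\mathcal Y_0,\ ka\le\theta(e)-N/2<(k+1)a\}.$$
The labels used here remain in $\mathcal Y_0$ under shifts by $\pm a$ in either labeling. Thus (A.6) gives
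$$\Lambda_k\alpha=\Lambda_{k+1}=\Lambda_k\beta\qquad(0\le k<\kappa). \tag{A.7}$$
By (A.6), the definition of $\Lambda_0$ uses exactly one label from each orbit of the unprimed shift by $a$ on the outputs of the strand. Hence $|\Lambda_0|\le2pa$, and the sets $\Lambda_0\alpha^k$, $k\in\mathbb Z$, span $\mathcal W$. By the Cayley–Hamilton theorem, those with $0\le k<n$ already span it.

Let $\mathfrak G_s$ be the group of invertible linear maps of $\mathcal W$ that preserve each set $\Lambda_0\alpha^k$ with $0\le k<s$. A map is determined by the images of a basis, so $|\mathfrak G_n|\le(2pa)^n$. Moreover,
$$\mathfrak G_{s+1}=\mathfrak G_s\cap\alpha^{-1}\mathfrak G_s\alpha\qquad(s\ge n).$$
A proper subgroup has at most half the order. So $\mathfrak G_{s+1}=\mathfrak G_s$ for some $s$ with $n\le s\le n+n\log_2(2pa)$, and $s\le\kappa$ by (6).

The map $\alpha$ normalizes this finite group. By (A.7), the group contains $\tau=\beta\alpha^{-1}$. It therefore contains
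$$\beta^k\alpha^{-k}=\tau(\alpha\tau\alpha^{-1})\cdots(\alpha^{k-1}\tau\alpha^{1-k})$$
for every $k\ge1$. Two of these elements coincide, which gives $\beta^\ell=\alpha^\ell$ for some $\ell\ge1$.

Let $L$ be a common multiple of the numbers $a\ell$ over all blocks. By Lemma 2(b), the identifications of Step 2 combine to a similarity between $A^L$ and $(A')^L$.

Finally, Cloud can try all signs and labelings of its rows. For each, it checks that the proposed inputs form a basis and that the output coefficients form a block lower triangular Toeplitz matrix. It applies the Hankel factorization of Section A.3 with $n$ block rows and columns. It accepts if the result is minimal of order $n$, has a nonsingular state matrix, and reproduces all blocks. The true labeling is accepted, and every accepted plant produces $\tilde G$ under some key. ∎

### A.5 Proof of Theorem 3

(a) For $\eta=\pm1$, the substitution
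$$u'_k=\eta(-1)^ku_k,\qquad x'_k=\eta(-1)^{k+1}x_k$$
maps the trajectories of $(A,B,C)$ from $x_0$ onto those of $(-A,B,C)$ from $-\eta x_0$. It preserves the cost and permutes the constraints. The optimizer is unique, since $M\succeq0$, $P\succeq0$ and $R\succ0$ imply $H\succ0$. By induction, the two closed-loop states agree up to sign at every step, and they do not depend on the keys.

At each step, the two dense programs thus differ by a diagonal sign matrix $\Sigma$ on the variables and a permutation $\Pi$ of the constraints. Masking the second with $(\mathbf R,\mathbf r,\mathbf P)$ gives the same result as masking the first with $(\Sigma\mathbf R,\Sigma\mathbf r,\mathbf P\Pi)$. These keys have the same law, and different steps are independent.

(b) Let $w(s)=\prod_{j=1}^{2n-2}(s-j)$. For small $\eta>0$, the polynomial $w(s)-\eta s^{2n}$ has simple real roots near $1,\dots,2n-2$. Its other two roots tend to infinity as $\eta\to0$. Factor it as $a_1a_2$, where $a_1$ is monic and has the $n$ roots near $1,\dots,n$.

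Write $w=b_1b_2$ with $b_1=\gamma\prod_{j=1}^{n-1}(s-j)$. Choose $\gamma\ne0$ so that $|b_1(0)/a_1(0)|\ne1$, and put $h_i=b_i/a_i$. Then
$$h_1h_2\equiv1\pmod{s^{2n}}. \tag{A.8}$$
A common root of $a_i$ and $b_i$ would satisfy $w(s)=\eta s^{2n}=0$, which is impossible. Also $\deg a_i=n>\deg b_i$. Hence $h_i(s)=\sum_kC_iA_i^kB_is^k$ for a minimal plant of order $n$ whose poles are the reciprocals of the roots of $a_i$. Every pole of the first plant has larger modulus than every pole of the second.

We have $C_iB_i=h_i(0)\notin\{0,1,-1\}$. The logarithmic derivative of $h_1$ at zero tends to $1/n$ as $\eta\to0$, and that of $h_2$ is its negative. So $C_iA_iB_i\ne0$ for small $\eta$, and both plants are regular.

For $N=2n$, (A.8) says that $\mathcal G_2=\mathcal G_1^{-1}$. Choose all bounds equal to $\pm1$, and take $x_0=0$, $R=1$, $Q_i=P_i=C_i^\top C_i$ and no cross term. Problem $i$ minimizes $\|z\|^2+\|\mathcal G_iz\|^2$ subject to $\|z\|_\infty\le1$ and $\|\mathcal G_iz\|_\infty\le1$. The substitution $z'=\mathcal G_1z$ and a permutation of the constraints turn one problem into the other. Both operations can be absorbed into the key.

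(c) Take $B=C=Q=R=P=I_n$, no cross term, and all bounds equal to $\pm1$. The substitution $x'_k=Z^kx_k$, $u'_k=Z^{k+1}u_k$ turns $x_{k+1}=\gamma x_k+u_k$ into $x'_{k+1}=\gamma Zx'_k+u'_k$. It preserves the cost and permutes the constraints, so it too can be absorbed into the key. ∎
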